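\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{prop}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Samp}{\mathcal{S}^I_{h,\delta}}
\newcommand{\cB}{\overline{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{How Many Samples Does a Smooth\\ Manifold Projection Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
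\maketitle

\begin{abstract}
The Manifold Moving Least-Squares (MMLS) projection of Sober and Levin approximates a closed $d$-dimensional submanifold of $\RR^n$ by local polynomial fits of degree $m$. Its complexity estimate assumes that $\OO(d^m)$ samples take part in each fit. We show that no local procedure which is continuously differentiable in the samples can guarantee such a count. Among noiseless samples with small fill distance bound $h$ and separation $\delta h$, there is always one for which $\Omega(d^{-3}\delta^{1-d})$ points share the largest influence on the output. This is exponential in $d$ for every fixed $\delta<1$. For $d\ge2$ the exponent of $\delta$ is sharp: on $C^{m+1}$ manifolds, a variant of MMLS of order $\OO(h^{m+1})$ is infinitely smooth in both the projected point and the samples, and has at most $(C_m/\delta)^{d-1}$ influential samples. If the sample is fixed and smoothness is required only in the projected point, the answer changes. Affine combinations of $\binom{m+d}{d}+d$ samples then suffice, and in high codimension this number cannot be lowered for projections that converge in $C^m$. Both lower bounds are topological.
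\end{abstract}

\noindent\textbf{keywords:} Manifold approximation, Moving Least-Squares, Lower bounds, Curse of dimensionality, Fixed points

\section{Introduction}

When data in $\RR^n$ lie on a manifold of small dimension $d$, it is natural to process them locally. To project a point onto the manifold, one collects some nearby samples, fits a simple model to them, and evaluates the model. Every sample is a long vector, so the number of samples that enter the fit largely determines the cost. A polynomial of degree $m$ in $d$ variables has only
\[
N=\binom{m+d}{d}
\]
coefficients, and one may hope that about $N$ samples are enough.

Building on Levin's work on functions and surfaces \cite{Levin98,Levin04}, Sober and Levin \cite{SL} turned this approach into the MMLS projection. Under uniqueness and non-degeneracy assumptions they obtain an infinitely smooth approximant with error $\OO(h^{m+1})$, where $h$ is the fill distance. They estimate the cost of one projection as $\OO(nd^m+d^{3m})$, by taking the number of samples in the support of the weight to be $\OO(d^m)$. The estimate is used again in \cite{SAS}. Their analysis, however, works with a radial weight of support radius $kh$, $k>3$. A comparison of volumes shows that such a ball contains at least $(k-1-o(1))^d$ samples. The question is whether better weights, or a different procedure altogether, can keep the smoothness while using few samples.

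Small stencils are well understood at a single evaluation point. Linear programming produces formulas with no more nodes than exactness conditions, as in the work of Seibold \cite{Seibold} and of Davydov and Schaback \cite{DS}. These formulas may jump when the evaluation point or the nodes move, and so may a fit to a fixed number of nearest neighbors. Hielscher, P\"oschl and W\"unsche \cite{HPW} restore smoothness by enlarging and smoothing the nearest neighbor radius. They observe that their neighbor count can become arbitrarily large as the separation decreases. We are not aware of an earlier lower bound showing that such growth occurs for every smooth procedure, or of a determination of the smallest stencil compatible with infinite smoothness.

In this work we show that the answer depends on the variables in which smoothness is required. Suppose first that the output is continuously differentiable in the samples. This is the case for least-squares fits with smooth weights and non-degenerate minimizers, and it is needed whenever the point cloud moves or is optimized. Suppose also that the most influential samples lie near the projected point. Then, for $d\ge2$, $\delta<1$ and small $h$, every closed manifold carries a sample with fill distance at most $h$ and separation at least $\delta h$ in which $\Omega(d^{-3}\delta^{1-d})$ points \emph{tie} for the largest influence (Theorem \ref{thm:lower}). No linearity, symmetry or approximation order is assumed. Conversely, a smooth projection of order $m+1$ can be built with at most $(C_m/\delta)^{d-1}$ influential samples (Theorem \ref{thm:upper}). The optimal count thus scales like the number of samples that fit on a sphere of radius $h$, whereas a radial weight uses all those in a ball.

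Suppose next that the sample is fixed, so that it may be thinned in advance by discontinuous choices. Then there is an infinitely smooth projection of order $m+1$ whose values are affine combinations of $N+d$ samples (Theorem \ref{thm:fixedupper}). On an explicit manifold of high codimension, no map that is $C^m$-close to the identity can use fewer, even if the samples are replaced by arbitrary stored vectors (Theorem \ref{thm:fixedlower}).

The first lower bound is an equalization argument of the kind used in fair division \cite{Su}. It is related in spirit to the obstructions to continuous canonicalization of point clouds \cite{DLS}, which rest on symmetry. The extra $d$ in the second has the same origin as the number $2d+1$ in the covers of Kolmogorov and Ostrand \cite{Ostrand}. Our constructions borrow from optimal experimental design \cite{KW} and from perturbation to general position \cite{BDG}.

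Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:method} describes a version of MMLS with general weights, and Section \ref{sec:theory} proves the four theorems. Section \ref{sec:numbers} evaluates the bounds in some examples. Two counting lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\MM\subset\RR^n$ is a compact submanifold without boundary, of dimension $d<n$, and $m\ge1$. We write $\pi_H$ for the orthogonal projection onto an affine space $H$, and $B_t$, $\cB_t$ for the open and closed balls of radius $t$ about the origin of $\RR^d$. The space of polynomials of degree at most $m$ on $\RR^d$ is $\Pi_m^d$. A set is \emph{unisolvent} for a space of polynomials if no nonzero member of the space vanishes on it.

\subsection{Samples, projections and influence}

\begin{definition}[Samples]
A tuple $R=(r_1,\dots,r_I)\in\MM^I$ is an $(h,\delta)$-sample if every point of $\MM$ is within distance $h$ of some $r_i$, and $\norm{r_i-r_j}\ge\delta h$ for $i\ne j$. The set of these tuples is denoted by $\Samp$.
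\end{definition}

These are the clean samples of \cite{SL}, with $h$ an upper bound on the fill distance and with the density parameter $\rho$ that the separation implies.

\begin{definition}[Smooth projection]\label{def:proj}
Let $U$ be an open neighborhood of $\MM$. A $C^\infty$ map $P:U\to U$ is a smooth projection of order $m+1$ if $P\circ P=P$, if $P(U)$ is a $C^\infty$ submanifold onto which $P$ maps $\MM$ diffeomorphically, and if
\begin{equation}\label{eq:order}
\norm{P-\mathrm{id}}_{C^j(\MM)}\le Ch^{m+1-j},\qquad 0\le j\le m,
\end{equation}
with $C$ independent of $h$ and of the sample.
\end{definition}

The case $j=0$ gives the Hausdorff estimate of \cite{SL}. The case $j=1$ is studied for interpolatory MMLS in \cite{SRD}.

\begin{definition}[Influence]
If the output $P(r;R)$ of a procedure is differentiable in $R\in(\RR^n)^I$, the influence of the $i$-th sample at $r$ is the operator norm of $\partial P(r;R)/\partial r_i$.
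\end{definition}

\subsection{Three classical results}

Besides Brouwer's fixed point theorem, we use the following.

\begin{Theorem}[Lebesgue, see \cite{HW}]\label{thm:lebesgue}
If finitely many relatively open sets cover $[0,1]^d$ and no point belongs to more than $d$ of them, then one of them meets two opposite faces.
\end{Theorem}

\begin{Theorem}[Kellogg \cite{Kellogg}]\label{thm:kellogg}
If $g\in\Pi_m^d$ and $|g|\le1$ on $\cB_t$, then $\norm{\nabla g}\le m^2/t$ on $\cB_t$.
\end{Theorem}

\begin{Theorem}[Milnor \cite{Milnor}]\label{thm:milnor}
The zero set of a polynomial of degree at most $D$ on $\RR^j$ has at most $D(2D-1)^{j-1}$ connected components $(D,j\ge1)$.
\end{Theorem}

\section{MMLS projection with sparse weights}\label{sec:method}

In \cite{SL} the weight of a sample depends only on its own distance from the local origin. Here it may depend on the neighboring samples too.

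A \emph{configuration} is a finite tuple $y=(y_i)$ in $\RR^n$. A \emph{weight rule of radius $k$} assigns to it numbers $W_i(y)\ge0$ which are $C^\infty$ in $y$, are unchanged by orthogonal maps, and follow the points under relabeling. Points with $\norm{y_i}\ge k$ must have weight zero, and deleting them must not change the other weights.

\subsection{The projection}

Let the nodes $r_i$ be all or some of the samples, and let $s$ be a length scale. For $q\in\RR^n$ put $w_i(q)=W_i\big(((r_j-q)/s)_j\big)$. A point $r$ is projected in two steps.

\medskip\noindent\textbf{Step 1 - The local plane.}
Let $H(q)$ be the affine $d$-plane that minimizes $\sum_iw_i(q)\dist(r_i,H)^2$. Define $q(r)$ as the limit of
\begin{equation}\label{eq:iteration}
q_0=r,\qquad q_{l+1}=\pi_{H(q_l)}r .
\end{equation}

\noindent\textbf{Step 2 - The polynomial fit.}
With $q=q(r)$ and $H=H(q)$, let $g:H\to\RR^n$ be the polynomial of degree at most $m$ that minimizes $\sum_iw_i(q)\norm{g(\pi_Hr_i)-r_i}^2$. Set $P(r;R)=g(q)$.

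\begin{remark}
Step 1 is a fixed point problem, as in \cite{AA} and in the iterative implementation in \cite{SL}. It replaces the joint minimization over $q$ and $H$. We prove below that both steps are well defined, so no uniqueness assumption is needed.
\end{remark}

\subsection{Two weight rules}

\subsubsection*{Design weights}
Put $k=2m^2+2$, and define
\[
v(x)=(k^2-\norm x^2)_+\,(1,x)^{\otimes m}\in\HH=(\RR^{n+1})^{\otimes m},\qquad v_i=v(y_i).
\]
Let $\lambda>0$ and $0<\eps\le1$. Take a nondecreasing $C^\infty$ function $\psi$ that vanishes exactly on $(-\infty,1]$ and has $\psi(1+\eps)>N$, and let $\Psi(t)=\int_0^t\psi$. Let $A$ minimize
\[
\lambda\tr A-\log\det A+\sum_i\Psi(\langle Av_i,v_i\rangle)
\]
over the positive definite symmetric operators on $\HH$. The weights, and the equation that characterizes $A$, are
\begin{equation}\label{eq:design}
W_i=\psi(\langle Av_i,v_i\rangle),\qquad A^{-1}=\lambda\,\mathrm{Id}+G,\qquad G=\sum_iW_iv_iv_i^T .
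\end{equation}
The objective has a positive definite Hessian in $A$, and it tends to infinity at the boundary of the cone and at infinity. It is smooth in $(A,y)$, because its $i$-th summand vanishes identically near any point where $\norm{y_i}=k$. Hence $A$ is unique and depends smoothly on $y$. Orthogonal maps of $\RR^n$ act orthogonally on $\HH$, so \eqref{eq:design} is a weight rule of radius $k$. It is a smoothed form of the $D$-optimal design of \cite{KW}.

\subsubsection*{Neighbor weights}
Put $k=4N+1$. Take a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\eps>0$ set
\begin{equation}\label{eq:neighbor}
W_i=\chi\big(k^2-\norm{y_i}^2\big)\,
\chi\bigg(N-\sum_j\chi\Big(\frac{\norm{y_i}^2-\norm{y_j}^2}{\eps}\Big)\bigg).
\end{equation}
The inner sum is a smoothed count of the points nearer to the origin than $y_i$. This is again a weight rule of radius $k$.

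\section{Theoretical analysis of the sample count}\label{sec:theory}

We begin with the lower bound for moving samples. We then analyze the projection of Section \ref{sec:method}, and apply the result first to the design weights and then to the neighbor weights.

\subsection{A lower bound for moving samples}

The idea is to arrange the samples in parallel columns, each of which can be pulled away from the projected point independently of the others. If every ball of radius $h$ meets $L$ columns, then any $L-1$ columns can be moved without spoiling the fill distance. We pull away the columns on which the procedure relies most, and look for an equilibrium.

For $d\ge2$ and $0<\delta<1$, let $L$ be either of the numbers
\begin{equation}\label{eq:L}
\begin{aligned}
L&=\big\lceil(1/\delta-3/2)^{d-1}\big\rceil &&\text{if }\delta<2/3,\\
L&=\big\lceil\delta^{1-d}/(200d)\big\rceil &&\text{if }\delta^{1-d}\ge2100\,d^3 .
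\end{aligned}
\end{equation}
For any fixed $\delta<1$ the second line applies once $d$ is large. The next lemma is proved in Appendix A.

\begin{Lemma}[Columns]\label{lem:columns}
There are a number $a\in(\delta,1)$, an $a$-separated set $Z\subset\RR^{d-1}$ and numbers $b_z$ such that every closed unit ball of $\RR^d$ meets at least $L$ of the columns $\{z\}\times(b_z+a\ZZ)$, $z\in Z$.
\end{Lemma}

\begin{Theorem}[Many samples share the largest influence]\label{thm:lower}
Let $\MM$ be of class $C^1$ and of dimension $d\ge2$, let $p\in\MM$, and let $\delta,L$ be as in \eqref{eq:L}. There is $\mu>0$ such that for every $0<h<\mu$ there is a sample size $I$ with the following property.

Let $\iota_1,\dots,\iota_I:\Samp\to[0,\infty)$ be continuous, and suppose that
\begin{equation}\label{eq:local}
\iota_i(R)=\max_j\iota_j(R)\quad\Longrightarrow\quad\norm{r_i-p}<\mu .
\end{equation}
Then for some $R\in\Samp$ the maximum of the $\iota_i(R)$ is positive and is attained by at least $L$ indices.
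\end{Theorem}

\begin{proof}
Take $a$ and $Z$ from Lemma \ref{lem:columns}, and define $\kappa\in(0,1)$ by $(1-\kappa)^2a=\delta$. By writing $\MM$ as a graph over its tangent plane at $p$ and rescaling the variable, we obtain $\ell>0$ and a chart $\varphi:\cB_{3\ell}\to\MM$ with $\varphi(0)=p$ and
\[
(1-\kappa)\norm{x-x'}\le\norm{\varphi(x)-\varphi(x')}\le\norm{x-x'}.
\]
Let $D=\{(z,u)\in\RR^{d-1}\times\RR:\norm z\le\ell,\ |u|\le\ell\}$ and $\MM'=\MM\setminus\varphi(B_{2\ell})$. The compact sets $\varphi(D)$ and $\MM'$ are disjoint. Put
\[
\mu=\min\{(1-\kappa)\kappa\ell,\ \dist(\varphi(D),\MM')\},
\]
and fix $h<\mu$.

\emph{A family of samples.}
Dilate the columns by $h$, and let $X$ be the set of their points in $\cB_{3\ell}$. The set $\varphi(X)$ is $\delta h$-separated. Add points of $\MM'$ to it for as long as this separation can be kept, and label the resulting $I$ points.

Let $Z_0=\{z\in hZ:\norm z\le\ell\}$, a set with at least $L$ elements. For $0\le t\le1$ define
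\[
\sigma_t(u)=u+t\kappa\,\sgn(u)(\ell-|u|)_+,\qquad\sgn(0)=1 .
\]
This map sends $[-\ell,\ell]$ into itself and fixes all other points. It shrinks distances by a factor no smaller than $1-\kappa$, and $|\sigma_1(u)|\ge\kappa\ell$ for all $u$.

Let $\mathcal T$ be the compact set of vectors $t\in[0,1]^{Z_0}$ with at most $L-1$ nonzero entries. For $t\in\mathcal T$, form $R(t)$ by moving each sample $\varphi(z,u)$ with $(z,u)\in X$ and $z\in Z_0$ to $\varphi(z,\sigma_{t_z}(u))$. The tuple $R(t)$ depends continuously on $t$.

We check that $R(t)\in\Samp$. The samples that come from $X$ stay at least $(1-\kappa)^2ah=\delta h$ apart. Those that actually move stay in $\varphi(D)$, so they are farther than $h$ from the added points. By maximality, a point of $\MM'$ is within $\delta h$ of a sample of $R(0)$, and this sample does not move since it is outside $\varphi(D)$. For $x\in B_{2\ell}$, the closed ball of radius $h$ about $x$ lies in $\cB_{3\ell}$ and meets $L$ columns. One of these is unmoved, so $\varphi(x)$ is within $h$ of a sample.

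The choice of $\mu$ also gives the following fact:
\begin{quote}
$(*)$ A sample of $R(t)$ at distance less than $\mu$ from $p$ belongs to a column $z\in Z_0$ with $t_z<1$.
\end{quote}

\emph{The equilibrium.}
For $z\in Z_0$, let $\Lambda_z(t)$ be the largest $\iota_i(R(t))$ among the samples of column $z$. For $w\in\RR^{Z_0}$, let $w_{(j)}$ be the $j$-th largest entry of $w$. Given $\eta>0$, set
\[
t_z(w)=\min\{1,\ (w_z-w_{(L)})_+/\eta\}.
\]
At most $L-1$ entries exceed $w_{(L)}$, so $t(w)\in\mathcal T$. The map $w\mapsto\Lambda(t(w))$ is continuous and bounded, and by Brouwer's theorem it has a fixed point $w$.

Take a sample that maximizes $\iota_i(R(t(w)))$. By \eqref{eq:local} and $(*)$ it belongs to a column $z\in Z_0$ with $t_z(w)<1$. Since $w=\Lambda(t(w))$, we have $w_z=w_{(1)}$. Therefore $w_{(1)}-w_{(L)}<\eta$.

As $\eta$ is arbitrary and $\mathcal T$ is compact, $\Lambda(t)_{(1)}=\Lambda(t)_{(L)}$ for some $t\in\mathcal T$. Then $L$ different columns contain a maximizing sample. Finally, $X$ has points outside the columns of $Z_0$. By \eqref{eq:local} and $(*)$ these are not maximizing, so the maximum is positive.
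\end{proof}

\begin{corollary}\label{cor:lower}
With $\mu,h,I$ as in Theorem \ref{thm:lower}, let $P(r;R)$ be $C^1$ near $\{p\}\times\Samp$. Assume that $P$ commutes with translations, that each $P(\cdot\,;R)$ takes values in a $d$-dimensional submanifold, and that samples at distance at least $\mu$ from $p$ have no influence at $p$. Then for some $R\in\Samp$ at least $L$ samples share the largest influence at $p$, and this influence is positive. Any $j$ samples of $R$ carry at most the fraction $j/L$ of the total influence.
\end{corollary}

\begin{proof}
Differentiating the translation identity gives $\sum_i\partial P/\partial r_i=\mathrm{Id}-\partial P/\partial r$. The right side is nonzero, because $\partial P/\partial r$ has rank at most $d<n$. So the largest influence is positive, and the influences satisfy \eqref{eq:local}.
\end{proof}

\begin{remark}
The radius $\mu$ does not depend on $h$, so windows of radius $kh$ are covered for every $k$ once $h$ is small. If $\delta^{1-d}<2100d^3$, the proofs apply with $L=1$ and the columns of Lemma \ref{lem:columns} are not needed. In all cases the count is therefore at least $\delta^{1-d}/(2100d^3)$. For a procedure of the form $\sum_ic_i(R)r_i$ one may also take $\iota_i=|c_i|$, and then continuity of the coefficients together with \eqref{eq:local} is enough.
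\end{remark}

\subsection{Smoothness and approximation order}

Fix a weight rule of radius $k$. The \emph{local configuration} of the nodes at $p\in\MM$ consists of those vectors $(r_i-p)/s$ that have norm at most $k+1$. We write it in orthonormal coordinates in which the tangent space at $p$ is $\RR^d\subset\RR^n$.

Let $\FF$ be a compact set of configurations in $\RR^d$ with a bounded number of points. A family of node sets is \emph{modeled on $\FF$} if every sequence of its local configurations with $s\to0$ has a subsequence converging to a member of $\FF$. The distance from the local configurations to $\FF$ then tends to zero uniformly.

\begin{prop}\label{prop:general}
Let $\MM\in C^{m+1}$, let $s$ be a fixed multiple of $h$, and let the nodes be modeled on $\FF$. Suppose that in every member of $\FF$ the points of positive weight are unisolvent for $\Pi_m^d$. Then there is $\gamma>0$ such that, for small $h$, Steps 1 and 2 define a smooth projection of order $m+1$ on $U=\{r:\dist(r,\MM)<\gamma s\}$. Moreover:
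\begin{enumerate}
\item $P$ is $C^\infty$ jointly in $r$ and the nodes;
\item $q(r)$ is within $\OO(s^2)$ of the point of $\MM$ nearest to $r$;
\item $P(r)$ is an affine combination of the nodes with $w_i(q(r))>0$.
\end{enumerate}
\end{prop}

\begin{proof}
For a member of $\FF$, the weighted covariance matrix has rank exactly $d$, the best plane is $\RR^d$, and the least-squares matrix of Step 2 is invertible. The spectral gap and the invertibility persist under perturbation. By compactness there is $\gamma\in(0,1/2)$ such that both fits are unique and smooth, with bounded derivatives of each order, on the configurations obtained from $\FF$ by moving each point at most $4\gamma$ in $\RR^n$.

\emph{The local plane.}
Fix $p\in\MM$, with affine tangent plane $T$, and let $\Omega$ be the closed ball of radius $2\gamma s$ about $p$. For $q\in\Omega$ only the nodes of the local configuration at $p$ matter. If these were replaced by their projections onto $T$, we would have $H(q)=T$ throughout $\Omega$. The replacement changes the scaled configuration by $\OO(s)$. Hence, for $q,r\in\Omega$,
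\[
\pi_{H(q)}r=\pi_Tr+\OO(s^2),\qquad \norm{\partial_q(\pi_{H(q)}r)}=\OO(s).
\]
For $\norm{r-p}\le3\gamma s/2$ and small $s$, the map $q\mapsto\pi_{H(q)}r$ is thus a contraction of $\Omega$. The iteration \eqref{eq:iteration} converges to its unique fixed point, and $q(r)=\pi_Tr+\OO(s^2)$. This proves item 2.

The same holds after the nodes are perturbed by $\OO(s^2)$. By the implicit function theorem, $q$ and $P$ are smooth in $r$ and the nodes, with bounded derivatives when lengths are measured in units of $s$. This proves item 1.

\emph{The projection property.}
Let $r\in U$, let $p$ be its nearest point on $\MM$, and write $q=q(r)$, $H=H(q)$. Step 2 gives $P(r)=\sum_ic_ir_i$, with bounded coefficients that vanish where $w_i(q)=0$ and satisfy
\begin{equation}\label{eq:reproduce}
\sum_ic_i\,g(\pi_Hr_i)=g(q)\quad\text{for all polynomials $g$ of degree at most $m$ on $H$}.
\end{equation}
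In particular $\sum_ic_i=1$, which is item 3, and $\pi_HP(r)=q$.

The angle between $H$ and $T$ is $\OO(s)$. Near $p$, the map $\pi_H|_\MM$ therefore has an inverse $\phi$ of bounded $C^{m+1}$ norm. Put $x=\phi(q)=p+\OO(s^2)$. Applying \eqref{eq:reproduce} to the Taylor polynomial of $\phi$ at $q$ gives
\begin{equation}\label{eq:error}
P(r)=x+\OO(s^{m+1}).
\end{equation}
Both $x$ and $P(r)$ lie within $\OO(s^2)$ of $p$ and are sent to $q$ by $\pi_H$. By uniqueness of the fixed point, $q(x)=q(P(r))=q$. Consequently $P(x)=P(P(r))=P(r)$, so $P$ is idempotent and $P(U)=P(\MM)$. When $r\in\MM$ we have $x=r$, and \eqref{eq:error} is the case $j=0$ of \eqref{eq:order}.

\emph{Derivatives.}
Write $\MM$ near $p$ as the graph of $f$ over $T$. Let $\tau$ be the Taylor polynomial of degree $m$ of $f$ at $p$, and put $\tau_t(u)=\tau(tu)/t$. This is a polynomial in $(t,u)$ that vanishes at $t=0$. Let $u_i$ be the tangential parts of the local configuration. For $0\le t\le s$ and $\norm u\le\gamma/2$, apply the procedure at scale $1$, with nodes $(u_i,\tau_t(u_i))$, to the point $(u,\tau_t(u))$. Let $\mathcal E(t,u)$ be the displacement of this point. It is smooth, with bounded derivatives.

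The graph of $\tau_t$ is the graph of $\tau$ dilated by $1/t$, so the proof of \eqref{eq:error} gives $\mathcal E(t,u)=\OO(t^m)$. Hence $\partial_t^l\mathcal E(0,u)=0$ for all $l<m$ and all $u$. Taylor's formula in $t$, applied to $\partial_u^\alpha\mathcal E$, now gives $\partial_u^\alpha\mathcal E(s,u)=\OO(s^m)$ for $|\alpha|\le m$.

The function $f(su)/s$ differs from $\tau_s(u)$ by $\OO(s^m)$ in $C^m(\cB_{k+1})$. The same bound therefore holds with the true graph and the true nodes. Undoing the scaling gives \eqref{eq:order}.

\emph{The image.}
By \eqref{eq:order} with $j=1$, the map $P|_\MM$ is an embedding for small $h$. The restriction of $P$ to a small tangent disc at $p\in\MM$ is a $C^\infty$ immersion into the $d$-dimensional submanifold $P(\MM)$. It thus parametrizes a neighborhood of $P(p)$, and $P(\MM)$ is $C^\infty$.
\end{proof}

\subsection{Sharpness of the exponent}

The design weights are carried by a thin layer around an algebraic hypersurface. To count the samples in this layer we use an estimate of Vitushkin type (compare \cite{Yomdin}). Appendix B proves it with the dependence on $d$ that we need.

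\begin{Lemma}\label{lem:variety}
Let $0<\delta\le1$. A $\delta$-separated subset of $\cB_k$ on which a nonzero polynomial of degree at most $D$ vanishes has at most
\[
L^*=e^{\pi d}(2D+2)^d\big((2k+2)/\delta\big)^{d-1}
\]
points.
\end{Lemma}

\begin{Theorem}[Upper bound for moving samples]\label{thm:upper}
Let $\MM\in C^{m+1}$, $d\ge2$ and $0<\delta\le1$. There are $\lambda,\eps$, depending only on $m,d,\delta$, with the following property. For small $h$ and every $(h,\delta)$-sample $R$, the design weights with $s=h$ give a smooth projection of order $m+1$ which is $C^\infty$ jointly in $(r,R)$. At every $r\in U$, at most $(C_m/\delta)^{d-1}$ samples have nonzero weight or nonzero influence, where $C_m$ depends only on $m$. These samples lie within $(2m^2+3)h$ of $r$.
\end{Theorem}

\begin{proof}
All samples serve as nodes. They are modeled on the compact set $\FF$ of $\delta$-separated configurations in $\cB_{k+1}$ that have a point within distance $1$ of every point of $\cB_{k-1}$.

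Let $\HH_0$ be the span of the tensors $(1,x)^{\otimes m}$, $x\in\RR^d$. The formula $g_\xi(x)=\langle\xi,(1,x)^{\otimes m}\rangle$ identifies $\HH_0$ with $\Pi_m^d$. For $y\in\FF$ the operator $G$ of \eqref{eq:design} has its range in $\HH_0$, so the weights do not depend on $n$. Since $W_i>0$ implies $\langle Av_i,v_i\rangle>1$,
\[
\sum_iW_i\le\sum_iW_i\langle Av_i,v_i\rangle=\tr\big((\lambda\,\mathrm{Id}+G)^{-1}G\big)\le N .
\]
As $\psi(1+\eps)>N$, it follows that
\begin{equation}\label{eq:layer}
\langle Av_i,v_i\rangle\le1+\eps\qquad\text{for all }i .
\end{equation}

\emph{The choice of $\lambda$.}
The points of $y\in\FF$ in $\cB_{k-1}$ are unisolvent for $\Pi_m^d$. Indeed, every point of this ball is within distance $2$ of one of them. If $g$ vanished on them and had maximum modulus $1$ on the ball, Theorem \ref{thm:kellogg} would give $1\le2m^2/(2m^2+1)$. By compactness there is $\lambda>0$ such that
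\[
\max_i\langle\xi,v_i\rangle^2\ge3\lambda\qquad\text{for all }y\in\FF\text{ and all unit }\xi\in\HH_0 .
\]
Suppose that such a $g_\xi$ vanished at all points of positive weight. Then $G\xi=0$, so $A\xi=\xi/\lambda$. By \eqref{eq:layer}, $\langle\xi,v_i\rangle^2\le\lambda\langle Av_i,v_i\rangle\le2\lambda$ for every $i$, a contradiction. Thus Proposition \ref{prop:general} applies for every $\eps\le1$.

\emph{The choice of $\eps$.}
On $\cB_k$, the function $\langle Av(x),v(x)\rangle$ is a polynomial $Q$ of degree at most $D=2m+4$. It vanishes on the boundary sphere, and its coefficients are bounded independently of $\eps$ because $\norm A\le1/\lambda$.

We claim that, for small $\eps$, at most $L^*$ points of any $y\in\FF$ satisfy $\langle Av_i,v_i\rangle\ge1$. Otherwise let $\eps\to0$, and pass to a subsequence along which the polynomials and the points converge. By \eqref{eq:layer}, the limit polynomial equals $1$ at more than $L^*$ points of $\cB_k$ that are $\delta$-separated. It is not identically $1$, and this contradicts Lemma \ref{lem:variety}.

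Fix such an $\eps$. The condition $\langle Av_i,v_i\rangle<1$ is open, so at most $L^*$ weights are positive throughout a neighborhood of $\FF$. By item 2 of Proposition \ref{prop:general}, this bound holds at $q(r)$ when $h$ is small. Since $d\le2(d-1)$, we have $L^*\le(C_m/\delta)^{d-1}$. Samples of positive weight are within $kh$ of $q(r)$, and hence within $(k+1)h$ of $r$.

\emph{Influence.}
Suppose $w_j(q(r))=0$. Then $\psi$ and $\psi'$ both vanish at $\langle Av_j,v_j\rangle$, so the $j$-th term of $G$ vanishes to first order in $(A,y_j)$. Implicit differentiation of \eqref{eq:design} gives $\partial A/\partial y_j=0$, and hence $\partial W_i/\partial y_j=0$ for all $i$. Apart from its effect on the weights, $r_j$ enters the two fits only through terms multiplied by $w_j$. With $q$ held fixed, both fits therefore have zero derivative in $r_j$. Differentiating the fixed point equation gives $\partial q/\partial r_j=0$, and so $\partial P/\partial r_j=0$.
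\end{proof}

For small $h$ this projection satisfies the hypotheses of Corollary \ref{cor:lower}. For fixed $m$ and $d\ge2$, the best worst-case count among such procedures is thus of exact order $\delta^{1-d}$ as $\delta\to0$.

\subsection{The exact count for a fixed sample}

The obstruction of Theorem \ref{thm:lower} disappears if we may select nodes discontinuously. We select them so that any $N$ nearby nodes are unisolvent and no $d+2$ are nearly cospherical, in the spirit of \cite{BDG}.

\begin{Theorem}[$N+d$ samples suffice]\label{thm:fixedupper}
Let $\MM\in C^{m+1}$. For small $h$ and every finite $R\subset\MM$ with fill distance at most $h$, there is a smooth projection of order $m+1$ each of whose values is an affine combination of at most $N+d$ points of $R$.
\end{Theorem}

\begin{proof}
Let $k=4N+1$ and $s=Kh$, where $K\ge16$ will depend only on $m$ and $d$. Let $V_1=\Pi_m^d$, and let $V_2$ be spanned by the affine functions and $\norm x^2$. These spaces have dimensions $N$ and $d+2$, and are invariant under rigid motions.

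\emph{Selecting the nodes.}
Let $z_1,z_2,\dots$ be a maximal $s$-separated subset of $R$. We choose successively a node $r_i\in R$ within $s/4$ of each $z_i$. The nodes will then be $s/2$-separated, with fill distance at most $3s/2$.

To choose $r_i$, take the earlier nodes within $(2k+3)s$ of $z_i$. Project them onto the tangent plane at $z_i$, with $z_i$ as origin and $s$ as unit of length. For each $V\in\{V_1,V_2\}$ and each set of fewer than $\dim V$ of these points, pick $g\in V$ that vanishes on the set and has $\max_{\cB_2}|g|=1$. For small $s$, the number of polynomials picked is bounded in terms of $m$ and $d$.

A product of nonzero polynomials does not vanish on a ball. By compactness there is thus $\beta=\beta(m,d)>0$ such that some $u\in\cB_{1/8}$ has $|g(u)|\ge2\beta$ for all the polynomials picked. Let $r_i$ be a sample within $h$ of the point of $\MM$ above $u$. It lies within $s/4$ of $z_i$, and its scaled projection is within $1/K$ of $u$. By Theorem \ref{thm:kellogg}, all the polynomials have modulus at least $\beta$ at that projection if $K$ is large.

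\emph{The limiting configurations.}
Let $\FF$ be the set of ordered, $1/2$-separated configurations in $\cB_{k+1}$ with the following two properties.
\begin{enumerate}
\item At least $N$ points lie in $\cB_{k-1}$.
\item For each point $y_i$, each $V\in\{V_1,V_2\}$ and each set of fewer than $\dim V$ earlier points, some $g\in V$ vanishes on the set, has $|g|\le1$ on the unit ball about $y_i$, and has $|g(y_i)|\ge\beta$.
\end{enumerate}
This set is compact, and the nodes are modeled on it. For the first property, a limiting configuration has a different point within $3/2$ of each of $0,4e_1,\dots,4(N-1)e_1$. For the second, two nodes of one local configuration are at most $(2k+2)s$ apart, so the earlier was taken into account when the later was chosen. The tangent planes involved make angles $\OO(s)$, so in the limit their scaled coordinates differ by rigid motions.

By the second property, any $\dim V$ points of a member of $\FF$ are unisolvent for $V$, since they admit a triangular evaluation matrix with nonzero diagonal. Taking $V=V_2$ shows that no $d+2$ of the points have equal norms. By compactness there is $\eps>0$ such that, throughout a neighborhood of $\FF$, no $d+2$ squared norms lie in an interval of length $\eps$.

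\emph{Counting.}
Use the weights \eqref{eq:neighbor} with this $\eps$. In a member of $\FF$ the $N$ points nearest to the origin have weight $1$ and are unisolvent, so Proposition \ref{prop:general} applies. Let $t_1\le t_2\le\cdots$ be the squared norms in a configuration near $\FF$. If $t_i\ge t_N+\eps$, the inner sum in \eqref{eq:neighbor} is at least $N$ and the weight is zero. At most $d+1$ indices $i\ge N$ have $t_i<t_N+\eps$. So at most $(N-1)+(d+1)$ weights are positive, and items 2 and 3 of the proposition finish the proof.
\end{proof}

\begin{remark}
The selection uses the tangent planes only up to an angle $o(1)$, so any uniformly consistent estimates of them will do.
\end{remark}

For the matching example, let $\Phi(x)$ list the monomials in $x\in\RR^d$ of degrees $1,\dots,m$, together with the powers $x_j^l$ for $1\le j\le d$ and $m<l<N+d$. Define
\[
\MM^*=\{(x_0,\Phi(x)):x_0^2+\norm x^2=2d\}.
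\]
This is a smoothly embedded $d$-sphere, and it fits in $\RR^n$ for every $n\ge N+d(N+d)$.

\begin{Theorem}[$N+d$ samples are necessary]\label{thm:fixedlower}
There is $\eps_0>0$ with the following property. Let $P:\MM^*\to\RR^n$ be $C^m$ with $\norm{P-\mathrm{id}}_{C^m(\MM^*)}<\eps_0$, and let $R\subset\RR^n$ be any finite set. Then some value of $P$ is not an affine combination of $N+d-1$ points of $R$.
\end{Theorem}

\begin{proof}
On $[0,1]^d$ put $\phi(x)=\big((2d-\norm x^2)^{1/2},\Phi(x)\big)$ and $F=P\circ\phi$. If $\eps_0$ is small, then the following hold.
\begin{enumerate}
\item[(i)] At every $x$, the $N-1$ vectors $\partial^\alpha F(x)$ with $1\le|\alpha|\le m$ are linearly independent.
\item[(ii)] Let $x^{(1)},\dots,x^{(N+d)}$ have $j$-th coordinates $x^{(l)}_j=l/(N+d)$ for some $j$. Then the points $F(x^{(l)})$ are affinely independent, even after each is moved by at most $\eps_0$.
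\end{enumerate}
Indeed, for $\phi$ itself the monomial coordinates give a triangular matrix with nonzero diagonal in (i), and the powers of $x_j$ give a fixed Vandermonde matrix in (ii). Both remain invertible under uniformly small perturbations.

Suppose the conclusion fails. Then the image of $F$ is covered by finitely many affine spaces $E_l$ of dimension at most $N+d-2$. Let $C_l$ be the closure of the interior of $F^{-1}(E_l)$. The boundaries of the closed sets $F^{-1}(E_l)$ are nowhere dense, so the $C_l$ still cover the cube. By continuity, at every $x\in C_l$ we have $F(x)\in E_l$, and the derivatives in (i) are parallel to $E_l$. Define
\[
E(x)=\bigcap_{l:\,x\in C_l}E_l .
\]
By (i), $\dim E(x)$ is one of the $d$ numbers $N-1,\dots,N+d-2$. Since the $C_l$ are closed, $E(x')\supset E(x)$ for all $x'$ near $x$. These two spaces are equal whenever their dimensions agree.

For each of the finitely many spaces $E$ that occur, let $S_E=\{x:E(x)=E\}$. Let $S'_E$ be the union of the other sets $S_{E'}$ with $\dim E'=\dim E$. Choose $\eta>0$ so that $\norm{F(x)-F(x')}\le\eps_0$ whenever $\norm{x-x'}\le\eta$, and put
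\[
U_E=\big\{x\in[0,1]^d:\dist(x,S_E)<\min\{\eta,\dist(x,S'_E)\}\big\}.
\]
This set is relatively open, and it contains $S_E$ by the previous paragraph. Sets $U_E$ that belong to different spaces of the same dimension are disjoint. So no point lies in more than $d$ of the $U_E$.

Finitely many connected components of the $U_E$ cover the cube. By Theorem \ref{thm:lebesgue}, a component of some $U_E$ meets both $\{x_j=0\}$ and $\{x_j=1\}$ for some $j$. Being connected, it contains points $x^{(l)}$ as in (ii), and each $F(x^{(l)})$ is within $\eps_0$ of $E$. Hence $E$ contains $N+d$ affinely independent points. This is impossible, since $\dim E\le N+d-2$.
\end{proof}

By \eqref{eq:order}, Theorem \ref{thm:fixedlower} applies to every smooth projection of order $m+1$ for $\MM^*$ once $h$ is small. The number in Theorem \ref{thm:fixedupper} is therefore exact. For $m=1$ it equals $2d+1$, compared with $d+1$ for a simplicial reconstruction.

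\section{Numerical examples}\label{sec:numbers}

The table evaluates our bounds for quadratic fits and $\delta=1/10$. The last row is the first line of \eqref{eq:L}.

\begin{center}
\begin{tabular}{l|rrrrr}
$d$ & 2 & 3 & 4 & 6 & 10\\ \hline
Coefficients, $N$ & 6 & 10 & 15 & 28 & 66\\
Fixed sample, $N+d$ & 8 & 13 & 19 & 34 & 76\\
Moving samples, at least & 9 & 73 & 615 & 44\,371 & 231\,616\,947
\end{tabular}
\end{center}

For better separated samples the gap opens in higher dimension. With $\delta=1/2$ and $d=30$, a fixed sample needs $526$ points for a quadratic fit, while the second line of \eqref{eq:L} gives $89\,479$ for moving samples.

These are worst-case counts, and they say nothing about typical random samples. Theorem \ref{thm:lower} counts the samples on which the output depends, so it does not exclude sharing work between many projections through precomputed sums. The constant $C_m$ of Theorem \ref{thm:upper} is large. That theorem settles the exponent of $\delta$, but we have not determined the best base of the exponential in $d$.

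\subsection*{Appendix A - Proof of Lemma \ref{lem:columns}}

For the first line of \eqref{eq:L}, choose $a\in(\delta,2/3)$ with $(1/a-3/2)^{d-1}>L-1$. Let $Z$ be a maximal $a$-separated set, and let $b_z=0$. The ball of radius $1-3a/2$ about any $z_0\in\RR^{d-1}$ is covered by balls of radius $a$ whose centers lie in $Z$, within $1-a/2$ of $z_0$. By volume there are at least $L$ such centers. For every $u_0$, each of their columns has a point within distance $1$ of $(z_0,u_0)$.

For the second line we use random thinning in the manner of Mat\'ern \cite{Matern}. Since $(1-1/d)^{d-1}\ge1/e$, we can choose $a\in(\delta,1)$ with
\[
\nu:=\big((1-1/d)/a\big)^{d-1}\ge\delta^{1-d}/2.72\ge768\,d^3 .
\]
Give the torus $(\RR/4\ZZ)^{d-1}$ total measure one, and let $\omega$ be the measure of a ball of radius $a$. Draw $J=\lceil1/(8\omega)\rceil$ independent uniform points $z_j$ of the torus, with independent uniform offsets in $[0,a)$. Keep $z_j$ if its distance from every earlier draw is at least $a$.

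A \emph{test} consists of a ball $B$ of radius $1-1/d$ centered on the grid $d^{-2}\ZZ^{d-1}$, together with one of $2d$ equal subintervals of $[0,a)$. There are $2d(4d^2)^{d-1}\le e^{2d^2}$ tests. A draw \emph{succeeds} in a test if it is kept, lies in $B$, and has its offset in the subinterval.

Fix a test. The ball $B$ has measure $\omega\nu$. For $j<J$, let $\omega X_j$ be the measure of the part of $B$ within distance $a$ of $z_j$, and put $S=\sum_{j<J}X_j$. The $X_j$ are independent, take values in $[0,1]$, and $\mathbb ES=(J-1)\omega\nu\le\nu/8$. Thus
\[
\mathbb P(S\ge\nu/2)\le e^{-\nu/2}\,\mathbb Ee^S\le e^{-\nu/2+(e-1)\nu/8}\le e^{-\nu/4}.
\]
Let $Y_j=1$ if draw $j$ succeeds, or if more than half of $B$ is within distance $a$ of earlier draws, and let $Y_j=0$ otherwise. Given the earlier draws, $Y_j=1$ with probability at least $\omega\nu/(4d)$. So $\sum_jY_j$ dominates a binomial variable of mean at least $\nu/(32d)$. By the Chernoff bound, it is less than $\nu/(64d)$ with probability at most $e^{-\nu/(256d)}$. When $S<\nu/2$, this sum is the number of successes.

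The probability that some test has fewer than $\nu/(64d)$ successes is therefore at most $2e^{2d^2-\nu/(256d)}\le2e^{-d^2}<1$. Fix an outcome in which no test does, and lift the kept points and their offsets periodically to $\RR^{d-1}$. The resulting set $Z$ is $a$-separated.

Given $(z_0,u_0)$, take a test whose center is within $1/(2d)$ of $z_0$ and whose subinterval contains $u_0$ modulo $a$. Each success gives a column with a point within $(1-1/d)+1/(2d)+a/(2d)\le1$ of $(z_0,u_0)$. The number of these columns is an integer not less than $\nu/(64d)\ge\delta^{1-d}/(200d)$, so it is at least $L$. \qed

\subsection*{Appendix B - Proof of Lemma \ref{lem:variety}}

Let $\Sigma$ be the zero set. Tile $\RR^d$ by a grid of closed cubes of side $\delta/(2\sqrt d)$, translated so that no vertex lies on $\Sigma$. Each cube contains at most one of the given points. For each cube that contains one, choose a face $F$ of least dimension $j$ that meets $\Sigma$, allowing the cube itself. Then $j\ge1$.

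The relative boundary of $F$ misses $\Sigma$. The relative interior of $F$ thus contains a whole connected component of the intersection of $\Sigma$ with the plane spanned by $F$. By Theorem \ref{thm:milnor}, one $j$-plane contains at most $(2D)^j$ chosen $j$-faces. Each such face belongs to $2^{d-j}$ cubes.

There are $\binom dj$ directions of $j$-planes in the grid. In a given direction, the planes that contain a chosen face correspond to grid points of $\RR^{i}$, $i=d-j$, of norm at most $k+1/2$. Let $\omega_i$ be the volume of the unit ball of $\RR^i$. By volume, the number of these grid points is at most
\[
\omega_i\,d^{i/2}\big((2k+2)/\delta\big)^i\le e^{\pi d}\big((2k+2)/\delta\big)^{d-1}.
\]
Here we used $i\le d-1$ and $e^{-\pi d}\omega_id^{i/2}\le\int_{\RR^i}e^{-\pi\norm x^2}dx=1$. Summing over $j$, with $\sum_j\binom dj2^{d-j}(2D)^j\le(2D+2)^d$, gives the bound. \qed

\begin{thebibliography}{99}
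\bibitem{AA} M. Alexa and A. Adamson. On normals and projection operators for surfaces defined by point sets. In \emph{Eurographics Symposium on Point-Based Graphics}, 2004.
\bibitem{BDG} J.-D. Boissonnat, R. Dyer and A. Ghosh. Delaunay stability via perturbations. \emph{Internat. J. Comput. Geom. Appl.} 24, 2014.
\bibitem{DS} O. Davydov and R. Schaback. Minimal numerical differentiation formulas. \emph{Numer. Math.} 140, 2018.
\bibitem{DLS} N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In \emph{ICML}, 2024.
\bibitem{HPW} R. Hielscher, T. P\"oschl and E. W\"unsche. Fast and stable harmonic approximation from ill-distributed data using moving least squares. arXiv:2609.39200, 2026.
\bibitem{HW} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{Kellogg} O. D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.} 27, 1928.
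\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 1960.
\bibitem{Levin98} D. Levin. The approximation power of moving least-squares. \emph{Math. Comp.} 67, 1998.
\bibitem{Levin04} D. Levin. Mesh-independent surface interpolation. In \emph{Geometric Modeling for Scientific Visualization}. Springer, 2004.
\bibitem{Matern} B. Mat\'ern. \emph{Spatial Variation}. Second edition, Springer, 1986.
\bibitem{Milnor} J. Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.} 15, 1964.
\bibitem{Ostrand} P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.} 71, 1965.
\bibitem{Seibold} B. Seibold. Minimal positive stencils in meshfree finite difference methods for the Poisson equation. arXiv:0802.2674, 2008.
\bibitem{SAS} B. Shustin, H. Avron and B. Sober. Manifold free Riemannian optimization. arXiv:2209.03269, 2022.
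\bibitem{SL} B. Sober and D. Levin. Manifold approximation by moving least-squares projection (MMLS). \emph{Constr. Approx.} 52, 2020. arXiv:1606.07104.
\bibitem{SRD} B. Sober, R. Ravier and I. Daubechies. Approximating the Riemannian metric from point clouds via manifold moving least squares. arXiv:2007.09885, 2020.
\bibitem{Su} F. E. Su. Rental harmony: Sperner's lemma in fair division. \emph{Amer. Math. Monthly} 106, 1999.
\bibitem{Yomdin} Y. Yomdin. Remez-type inequality for discrete sets. \emph{Israel J. Math.} 186, 2011.
\end{thebibliography}

\end{document}
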